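# Semiparametric transformation model with measurement error and a strong instrumental variable: minimax rates with infinitely many phase transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable is a standard remedy for a mismeasured covariate in the linear transformation model. We find the best possible rate for the regression coefficient, up to factors $n^{o(1)}$, when the first stage coefficient equals $n^{1+\alpha}$. We consider one covariate, one instrument with a bounded density, and covariate errors with finite exponential moments. The transformation is unspecified. Censoring may depend on the true covariate and has probability at most a fixed $\kappa\in(0,1/2)$. In the proportional odds model the minimax risk is $n^{-\gamma+o(1)}$, where $\gamma=1/2$ for $-1<\alpha\le0$ and
$$\gamma=\max_{m=0,1,2,\dots}\frac{m}{2m+1}\Big\{1-\big(\lceil 3m/2\rceil+1\big)\alpha\Big\},\qquad \alpha>0.$$
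This exponent changes slope at $\alpha=1/3,\,1/9,\,1/34,\,1/88,\dots$ and vanishes for $\alpha\ge1/3$. The Cox model, in contrast, has exponent $(1-\alpha)/2$ for $0<\alpha<1$. The lower bound holds even when the true covariate is observed. It is matched by estimators that use only the surrogate and the instrument. We also obtain the exponent for every generalized odds rate model with parameter $0<r\le1$.

## 1. Introduction

The linear transformation model expresses an unknown increasing function of a lifetime as a linear predictor plus an error of known distribution. It contains the proportional hazards model (Cox, 1972) and the proportional odds model (Bennett, 1983). For a fixed covariate distribution, root-$n$ estimators were given by Cheng et al. (1995) and Chen et al. (2002), and information bounds by Dabrowska (2006).

When only a surrogate of the covariate is recorded, these estimators need a correction. For the Cox model, Huang and Wang (2000) used replicates and Song and Wang (2014) used instruments, without specifying the error distribution. Sinha and Ma (2014, 2016) treated transformation and proportional odds models with replicates.

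Sudheesh et al. (2022) proposed to regress the surrogate on an instrument and insert the fitted values into the equations of Chen et al. (2002). They stated a root-$n$ limit theorem for a fixed design. We do not use that theorem. Our question comes from their simulations, in which the instrument is very strong. In their first design the linear predictor has a standard deviation of about 12 to 36, while $n$ runs from 10 to 50. They report small errors for both the proportional hazards and the proportional odds model. How accurate can any estimator be when the spread of the predictor is as large as the sample size, or larger?

We answer this question for the generalized odds rate models that join these two cases. The rate $n^{-1/2+o(1)}$ is attainable until the first stage coefficient reaches $n$, and is lost at every larger power of $n$. The optimal exponent then passes through infinitely many linear pieces. Each piece corresponds to a different size of the groups of subjects that our estimator compares. The root-$n$ results cited above keep the design fixed and do not cover this range.

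Several earlier ideas enter the work. Hsu and Mazumdar (2024) studied how a strong signal changes the sample complexity of logistic regression. Eliminating a nuisance parameter within small groups is the subject of Chamberlain (2010) and Bonhomme (2012). Our determinants resemble those of Davezies et al. (2023) for binary panel data, and we remove the measurement error by the factorization used by Huang and Wang (2000).

Our estimating equations are only approximately unbiased, and rare early failures make their bias small. This is a form of identification at infinity (Chamberlain, 1986), and related rates occur for Weibull mixtures (Ishwaran, 1996). The lower bound uses iterated integrals (Chen, 1957), a Ramsey reduction to ranks (Moran et al., 1985), and independent priors on sparsely occupied cells (Robins et al., 2009). Its main new step bounds the amount of censoring needed to conceal a change of the coefficient from a group of $k$ subjects.

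Section 2 defines the estimators. Section 3 states the upper and lower bounds, and Section 4 evaluates the exponents. Section 5 lists open problems. All proofs are in the Appendix.

## 2. Estimation of the regression parameter

Let $T$ be the lifetime, $X$ a scalar covariate, $Z$ its surrogate and $W$ a scalar instrument. The model is
$$l(T)=-X\beta+e,\qquad Z=X+v,\qquad X=WQ+\varepsilon. \tag{2.1}$$
Here $W,\varepsilon,v,e$ are independent, and $l$ is an unknown smooth bijection from $(0,\infty)$ to $\mathbb R$ with $l'>0$.

The error $e$ has hazard $\exp(u)/\{1+r\exp(u)\}$, with $r$ known. The values $r=0$ and $r=1$ give proportional hazards and proportional odds. Unless stated otherwise, $0<r\le1$. We put $\vartheta=1/r$ and absorb $\log r$ into $l$, so that the hazard and survival function of $e$ become
$$\lambda(u)=\frac{\vartheta e^u}{1+e^u},\qquad S(u)=(1+e^u)^{-\vartheta}.$$

The censoring time $C\in(0,\infty]$ is conditionally independent of $(W,v,e)$ given $X$. We observe $n$ independent copies of $(W,Z,\tilde T,\delta)$, where $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. We say that a subject *leaves* at time $\tilde T$. The coefficient $\beta$ lies in a known compact interval $\mathcal B\subset(0,\infty)$.

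For integers $j,s\ge1$ define
$$m(j,s)=\min\{j,\,(1+\vartheta)s-1\}-1. \tag{2.2}$$
Fix $j,s$ with $m=m(j,s)>0$, and put $k=j+s$. Split the sample into $k+3$ lots of size $n_1=\lfloor n/(k+3)\rfloor$.

The first lot gives the least squares estimator $\widehat Q$ from the regression of $Z$ on $W$. Every other subject with $|W|\le\log n$ is assigned to the *cell* $\lfloor W\widehat Q\rfloor$, and the rest are discarded.

The next two lots give a pilot estimator. Let $L_0=\lceil\sqrt{\log n}\rceil$. Let $U_0$ count the pairs, one subject from each lot, in which the first subject lies $L_0$ cells below the second and is seen to fail while the second is at risk. Let $\tilde\beta$ be the point of $\mathcal B$ nearest to $-L_0^{-1}\log(\widehat QU_0/n_1^2)$. Put
$$L=\Big\lceil\frac{\log\{n\min(1,n/\widehat Q)^{k-1}\}}{(2m+1)\tilde\beta}\Big\rceil,\qquad D=\lceil\log\log\log n\rceil .$$

Now take one subject from each of the remaining $k$ lots. For offsets $\mathbf d\in\{1,\dots,D\}^k$, call this tuple *matched* if there is an integer $z$ such that

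- the *low risk members* $i\le j$ lie in the cells $z-L+d_i$;
- the *sentinels* $i>j$ lie in the cells $z+d_i$.

Put $z_i=Z_i-z+L$ in the first group and $z_i=Z_i-z$ in the second. Let $I_i$ indicate that member $i$ is the first of its own group to leave, and that it leaves by failure. Let $I$ indicate that the first departure in the tuple is from the low risk group. Define
$$\Psi(b)=I\,\det\big[I_i,\,e^{bz_i},\dots,e^{(j-1)bz_i}\big]_{i\le j}\ \det\big[I_i,\,1,\,e^{-bz_i},\dots,e^{-(s-2)bz_i}\big]_{i>j}. \tag{2.3}$$
For $s=1$ the second determinant is $I_k$.

Let $U_{\mathbf d}(b)$ be the sum of $\Psi(b)$ over the matched tuples. The estimator $\widehat\beta_{j,s}$ is the smallest minimizer of
$$\max_{\mathbf d}|U_{\mathbf d}(b)|\quad\text{over}\quad b\in\mathcal B,\ \ |b-\tilde\beta|\le(\log n)^{-1/3}.$$
If any step is undefined, we use a fixed point of $\mathcal B$.

The first determinant cancels $j-1$ terms of the expansion of $\lambda$ at $-\infty$. This helps only if the low risk failure occurs early. The sentinels enforce this, because they rarely survive long. The second determinant cancels $s-1$ terms of the expansion at $+\infty$, which further reduces the weight of late failures.

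## 3. Asymptotic Properties

We use the following conditions.

- **D1.** The law of $W$ is fixed and has a bounded density, and $Q=n^{1+\alpha}$ for a fixed $\alpha>-1$.
- **D2.** The laws of $\varepsilon$ and $v$ are fixed, with mean zero and all exponential moments finite.
- **D3.** The interval $\mathcal B$ has positive length.
- **D4.** $P(\delta=0)\le\kappa$ for a fixed $\kappa\in(0,1/2)$.

An exponential instrument, normal errors and 20% censoring, as in Sudheesh et al. (2022), are allowed. Define
$$R_n=\inf_{\widehat\beta}\ \sup E|\widehat\beta-\beta|.$$
The supremum is over $\beta\in\mathcal B$, all transformations $l$, and all laws of $C$ given $X$ that satisfy D4. Write $\alpha_+=\max(\alpha,0)$ and
$$N_k=n^{1-(k-1)\alpha_+},\qquad m_1=0,\qquad m_k=\max_{j+s=k}m(j,s)\quad(k\ge2),$$
$$\gamma_r(\alpha)=\sup_{k\ge1}\frac{m_k}{2m_k+1}\{1-(k-1)\alpha_+\}. \tag{3.1}$$

The first lemma gives the upper bound.

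**Lemma 3.1.** *Assume D1–D4. Let $m=m(j,s)>0$, $k=j+s$ and $(k-1)\alpha<1$. Then, uniformly over the class defining $R_n$,*
$$E|\widehat\beta_{j,s}-\beta|\le n^{o(1)}N_k^{-m/(2m+1)}.$$

The lower bound rests on the next two lemmas.

**Lemma 3.2.** *Consider two laws of $(Y,V_1,\dots,V_n)$ under which $(V_1,\dots,V_n)$ has a Lebesgue density given $Y$. Let $\upsilon$ be the total variation distance between the two joint laws of $Y$ and the ranks of the $V_i$. For every test $\phi$ and every $\eta>0$, there is a transformation $l$ for which the two expectations of $\phi(Y,l^{-1}(V_1),\dots,l^{-1}(V_n))$ differ by at most $\upsilon+\eta$.*

The *pattern* of a group of subjects is the order in which they leave, together with their censoring indicators. Tied censoring times are ordered uniformly at random.

**Lemma 3.3.** *Fix an integer $K\ge1$, $\eta>0$ and $0\le\gamma\le1/2$. Put*
$$M=\lceil\log^3n\rceil,\qquad \xi=n^{-\gamma-\eta},\qquad L_k=\min(1,\gamma/m_k)\log n,$$
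*with $L_k=\log n$ when $m_k=0$. For large $n$ there are priors $\Pi_0,\Pi_1$ on censoring laws $H(\cdot\mid x)$, $0\le x<M$, with the following properties.*

*(i) All these laws are supported on one finite subset of $\{\pm\infty\}\cup[-M,K^2+K]$, and $H(\{\infty\}\mid x)\ge1-2/M$.*

*(ii) Let $k\le K$ and $x_1,\dots,x_k\in[0,M)$. For $\iota=0,1$, draw $H$ from $\Pi_\iota$. Give the subjects independent censoring times from $H(\cdot\mid x_i)$ and failure times $e_i-(1+\iota\xi)x_i$. The two resulting pattern laws have squared Hellinger distance at most*
$$n^{\eta}\xi^2e^{-L_k}+n^{-2}.$$

**Theorem 3.1.** *Let $0<r\le1$ and assume D1–D4. Then*
$$R_n=n^{-\gamma_r(\alpha)+o(1)}.$$
*The lower bound also holds for estimators that observe $X_1,\dots,X_n$. For $\alpha>0$ with $\gamma_r(\alpha)>0$, the rate is attained by $\widehat\beta_{j,s}$ at a pair $(j,s)$ that gives the maximum in (3.1).*

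For comparison, we record the simpler answer for the Cox model.

**Proposition 3.1.** *Let $r=0$ and $-1<\alpha<1$, and assume D1–D4. Then $R_n=n^{-(1-\alpha_+)/2+o(1)}$.*

**Remark 3.1.** The lower bound holds for each choice of the laws in D1 and D2, even when they and $Q$ are known. Its censoring proportion tends to zero. One may also end the study at a sufficiently late time, as in condition D6 of Sudheesh et al. (2022), since this changes the sample with arbitrarily small probability. As usual for minimax bounds, the unfavourable transformation and censoring law depend on $n$.

## 4. Numerical Values of the Exponents

For proportional odds, the smallest group with $m(j,s)=m$ has $j=m+1$ and $s=\lceil m/2\rceil+1$. Thus (3.1) reduces to the formula in the abstract.

For $t\ge1$, the lines with $m=2t$ and $m=2t+2$ meet at
$$\alpha=\frac1{12t^2+18t+4}.$$
The line with $m=2t+1$ overtakes the line with $m=2t$ only at $1/(16t^2+15t+3)$, which is no larger. Odd values $m\ge3$ are therefore never needed. Table 1 lists the first phases.

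**Table 1.** Minimax exponent in the proportional odds model.

| Range of $\alpha$ | $(j,s)$ | $\gamma_1(\alpha)$ |
|---|---|---|
| $[1/3,\infty)$ | none | $0$ |
| $[1/9,1/3)$ | $(2,2)$ | $(1-3\alpha)/3$ |
| $[1/34,1/9]$ | $(3,2)$ | $2(1-4\alpha)/5$ |
| $[1/88,1/34]$ | $(5,3)$ | $4(1-7\alpha)/9$ |
| $[1/166,1/88]$ | $(7,4)$ | $6(1-10\alpha)/13$ |

At $Q=n^{4/3}$, for example, the Cox coefficient has minimax risk $n^{-1/3+o(1)}$, while the proportional odds coefficient admits no polynomial rate.

For $0<r<1$, the exponent is positive exactly when $\alpha<1/2$. For every $0<r\le1$ it has infinitely many linear pieces. Indeed, it tends to $1/2$ as $\alpha\downarrow0$, while every line in (3.1) has intercept below $1/2$.

## 5. Conclusion

We have determined the minimax exponent for model (2.1) under D1–D4. A first stage coefficient of larger polynomial order than $n$ makes estimation harder, and the loss is greater for $0<r\le1$ than for the Cox model whenever $0<\alpha<1$. Replacing the true covariate by a surrogate and an instrument does not change the exponent.

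We have not determined the factors $n^{o(1)}$. In particular, exponent zero does not by itself imply that consistent estimation is impossible. Vector covariates and the range $r>1$ are open. The lower bound uses censoring that depends on the covariate and leaves $l$ unrestricted, so faster rates may be possible under stronger assumptions on either.

## Appendix

Throughout, $n$ is large. The symbol $\lesssim$ hides constants that do not depend on $n$, $\beta$, $l$ or the censoring law.

### Proof of Lemma 3.1

**Step 1. Cells.** In the first lot, $\sum W_i^2\gtrsim n$ except with exponentially small probability. By Chebyshev's inequality, $|\widehat Q-Q|\le1/\log n$ except with probability $O(n^{-1}\log^2n)$. Condition on a first lot for which this holds.

A subject in cell $z$ then has $X=z+\epsilon$ with $|\epsilon-\varepsilon|\le2$. The cell probabilities satisfy $p_z\lesssim1/Q$ and $\sum_zp_z\to1$. Continuity of translation in $L^1$ gives
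$$\sup_{|d|\le\log^2n}\ \sum_z|p_{z+d}-p_z|\to0. \tag{A.1}$$

Call a cell *good* if $p_z\ge c_0/Q$ and $P(\delta=1\mid\text{cell }z)\ge c_0$. Cells failing the first condition have mass at most $P(|W|>c_0^{-1/2})+O(c_0^{1/2})$. Cells failing the second have mass at most $\kappa/(1-c_0)$. For a small fixed $c_0$, the good cells therefore have mass at least $1/2+2c_0$.

Choose $A_0$ with $P(e<-A_0)+P(|\varepsilon|>A_0)\le c_0/2$. Since $\delta=1$ means $e\le l(C)+\beta X$, a subject in a good cell satisfies
$$|\varepsilon|\le A_0,\qquad l(C)+\beta X\ge-A_0 \tag{A.2}$$
with probability at least $c_0/2$. This event is independent of $e$ and $v$.

**Step 2. Variances.** Let $U$ be a sum over matched $k$-tuples whose terms have conditional second moment at most $\varsigma$, given the cells. Write $\bar U=Q^{k-1}U/n_1^k$. There are $O(n^{2k-i})$ pairs of tuples sharing $i\ge1$ members, and both tuples of such a pair are matched with probability $O(Q^{1-2k+i})$. Disjoint tuples are independent. By the Cauchy–Schwarz inequality,
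$$\operatorname{Var}\bar U\lesssim\varsigma\sum_{i=1}^kn^{-i}Q^{i-1}\lesssim\varsigma/N_k. \tag{A.3}$$

**Step 3. The pilot.** By (A.1), both $z$ and $z-L_0$ are good for $\gtrsim Q$ values of $z$. By (A.2), a pair in such cells is counted in $U_0$ with probability $\gtrsim e^{-\beta L_0}$. For any cells $L_0$ apart, this probability is
$$\lesssim\int\min(1,e^{u-\beta L_0})(1+e^u)^{-1}du\lesssim L_0e^{-\beta L_0}.$$
Hence $e^{-\beta L_0}\lesssim E\bar U_0\lesssim L_0e^{-\beta L_0}$. By (A.3), $|\tilde\beta-\beta|\le(\log n)^{-1/3}$ except with probability $n^{o(1)}/N_2$. Condition on such a pilot. Then
$$\tau:=e^{-\beta L}=n^{o(1)}N_k^{-1/(2m+1)}.$$

**Step 4. The mean of $\Psi$.** In a matched tuple put $x_i=z_i-v_i=d_i+\epsilon_i$, and use the time scale $u=l(t)+\beta z$. Condition on the true covariates and censoring times. Let $\pi_1(u)$ and $\pi_2(u)$ be the probabilities that all low risk members, respectively all sentinels, are at risk at $u$.

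Each term of a determinant uses each column once, and the $v_i$ are independent and identically distributed. The conditional mean of $\Psi(b)$ is therefore $\mu(b)\psi(b)$, where
$$\mu(b)=\prod_{a=1}^{j-1}Ee^{abv}\prod_{a=0}^{s-2}Ee^{-abv},\qquad 1\le\mu(b)\lesssim1,$$
$$\psi(b)=\int G_1(b,u)\pi_1(u)w(b,u)\,du,\qquad w(b,u)=\int_u^\infty G_2(b,t)\pi_2(t)\,dt.$$
Here $G_1$ and $G_2$ are the determinants in (2.3), with $z_i$ replaced by $x_i$. The entry $I_i$ is replaced by $\lambda(u-\beta L+\beta x_i)$ in $G_1$ and by $\lambda(u+\beta x_i)$ in $G_2$.

Write $\preceq$ for inequality up to a factor $\Xi=\exp\{O(D+\sum|\epsilon_i|)\}$. Every fixed moment of $\Xi$ is $e^{O(D)}=n^{o(1)}$. Put $\zeta_i=e^{\beta x_i}$, and let $\operatorname{Van}$ denote a Vandermonde determinant. Column operations give
$$|G_1(\beta,u)|\preceq\min(1,\tau e^u)^j,\qquad G_2(\beta,u)=\pm\frac{\vartheta e^u\operatorname{Van}(\zeta_i^{-1}:i>j)}{\prod_{i>j}(e^u+\zeta_i^{-1})}, \tag{A.4}$$
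with a sign depending only on $s$. Also $\pi_2(u)\preceq(1+e^u)^{-\vartheta s}$. Thus $|w(\beta,u)|\preceq(1+e^u)^{1-(1+\vartheta)s}$, and by (2.2),
$$|\psi(\beta)|\preceq\int\min(1,\tau e^u)^{m+1}(1+e^u)^{-m-1}du\lesssim L\tau^{m+1}. \tag{A.5}$$

The condition $m>0$ implies $\vartheta s>1$. Fix $0<c<\min(1,\vartheta s-1)$. For all $b\in\mathcal B$,
$$|w(b,u)|+|\partial_bw(b,u)|\preceq(1+e^u)^{-\vartheta s}.$$
Let $V(b)=\det[e^{\beta x_i},e^{bx_i},\dots,e^{(j-1)bx_i}]_{i\le j}$. The difference $G_1(b,u)-\vartheta\tau e^uV(b)$ and its derivative in $b$ are $\preceq(\tau e^u)^{1+c}$ in absolute value. Since $V(\beta)=0$,
$$\psi(b)-\psi(\beta)=\tau(b-\beta)\big\{\Theta+O\big(\Xi(|b-\beta|+\tau^c)\big)\big\}, \tag{A.6}$$
where
$$\Theta=\vartheta V'(\beta)\int e^u\pi_1(u)w(\beta,u)\,du.$$

The mean value theorem for divided differences, applied to the logarithm, gives
$$V'(\beta)=\pm\frac{(\prod_{i\le j}\zeta_i)\operatorname{Van}(\zeta_i:i\le j)}{\beta(j-1)\bar\zeta^{\,j-1}}. \tag{A.7}$$
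Here $\bar\zeta$ lies between the smallest and largest $\zeta_i$, $i\le j$, and the sign depends only on $j$. By (A.4) and (A.7), the sign of $\Theta$ is determined by the order of the $x_i$ within the two groups.

**Step 5. An informative choice of offsets.** Draw $z$ from the normalized cell probabilities. Let $f(z)$ be the fraction of good cells among $z+1,\dots,z+D$. By (A.1), both $Ef(z)$ and $Ef(z-L)$ exceed $1/2+c_0$. Hence $E\min\{f(z),f(z-L)\}\ge2c_0$.

By Jensen's inequality, independent uniform offsets give $k$ good cells with probability at least $(2c_0)^k$. Two offsets lie within $c_1D$ of each other with probability at most $k^2(2c_1+1/D)$. For a small fixed $c_1$, there is therefore a vector $\mathbf d^*$ whose entries are $c_1D$ apart and whose cells are all good for $\gtrsim Q$ values of $z$.

Use these offsets. By D2, the $x_i$ are ordered as the $d_i^*$ except with probability $O(e^{-AD})$, for every fixed $A$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(e^{-AD})$ to $E\Theta$, again for every $A$. Outside it, $\Theta$ has one sign.

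If all cells are good, (A.2) holds for all members with probability $\gtrsim1$. On this event nobody is censored before $u_*=-A_0-\beta(D+A_0+2)$, and $\pi_1,\pi_2\gtrsim1$ before $u_*$. Restrict the double integral in $\Theta$ to $u_*-2<u<t<u_*$. Then (A.4) and (A.7) give $|\Theta|\ge e^{-O(D)}$.

The mean of $\bar U_{\mathbf d^*}$ is a weighted sum over $z$. Its total weight is $\lesssim1$, and the weight of those $z$ with all cells good is $\gtrsim1$. For $|b-\beta|\le2(\log n)^{-1/3}$, the remainder inside the braces in (A.6) has mean $o(e^{-AD})$ for every $A$. For these $b$ we obtain
$$|E\bar U_{\mathbf d^*}(b)|\ge n^{-o(1)}\tau|b-\beta|-n^{o(1)}\tau^{m+1},\qquad \max_{\mathbf d}|E\bar U_{\mathbf d}(\beta)|\le n^{o(1)}\tau^{m+1}. \tag{A.8}$$

**Step 6. The risk.** A low risk member fails while all sentinels are at risk with conditional probability $\preceq\int\tau e^u(1+e^u)^{-\vartheta s}du\lesssim\tau$. Thus $\Psi(b)$ and $\Psi'(b)$ have second moments at most $n^{o(1)}\tau$.

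Apply (A.3), the inequality $\sup|f|\le|f(\beta)|+\int_{\mathcal B}|f'|$, and a sum over the $D^k$ offsets. This gives
$$E\max_{\mathbf d}\sup_b|\bar U_{\mathbf d}(b)-E\bar U_{\mathbf d}(b)|\le n^{o(1)}(\tau/N_k)^{1/2}.$$
The true $\beta$ is a candidate in the minimization, so (A.8) yields
$$E|\widehat\beta_{j,s}-\beta|\le n^{o(1)}\{\tau^m+(\tau N_k)^{-1/2}\}=n^{o(1)}N_k^{-m/(2m+1)}.$$
The events excluded in Steps 1 and 3 contribute less. ∎

### Proof of Lemma 3.2

Take densities with respect to the product of Lebesgue measure and a probability measure dominating both laws of $Y$. Approximate them in $L^1$, within $\eta/8$, by probability densities that are finite sums of multiples of indicators of sets $A\times I_1\times\dots\times I_n$. Here $A$ belongs to a finite partition, and $I_1,\dots,I_n$ are distinct members of one family of $N$ disjoint closed intervals. This is possible because ties have Lebesgue measure zero.

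For any positive integers $t_1<\dots<t_N$, some admissible $l$ maps the intervals $[2t_i,2t_i+1]$ affinely onto this family, in order. Under either approximating law, condition on $A$, the ranks and the set of $n$ integers whose intervals are occupied. The conditional mean of $\phi$ depends only on these three objects and is the same under both laws.

Colour each $n$-set of integers by the list of these means over all $A$ and all ranks, rounded down to multiples of $\eta/4$. Ramsey's theorem (1930) states that every finite colouring of the $n$-subsets of the positive integers has an infinite set whose $n$-subsets share one colour. Choose $t_1,\dots,t_N$ in that set.

The conditional mean of $\phi$ is then within $\eta/4$ of one test based on $A$ and the ranks. Accounting for the approximation errors gives the bound $\upsilon+\eta$. ∎

### Proof of Lemma 3.3

Let $h=1/\lceil n^{\eta'}\rceil$, where $\eta'>0$ will be small in terms of $K$ and $\eta$. The censoring times will lie in
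$$\Gamma=\{\pm\infty\}\cup\big(h\mathbb Z\cap[-M,K^2+K]\big).$$
We write $[c]$ for the point mass at $c$. Exponents written $O(1)$ depend only on $K$.

**Step 1. An algebra of patterns.** Consider real linear combinations of words in the letters $\mathsf F_1,\mathsf C_1,\dots,\mathsf F_k,\mathsf C_k$ in which no index is repeated. The product of two words is their concatenation, or zero if an index repeats. The norm is the sum of the absolute coefficients.

Let $f_B$ denote the part of $f$ whose words have index set $B$. A pattern is a word, with $\mathsf F$ for failure and $\mathsf C$ for censoring, so a pattern law is an element of this algebra. Put $\mathsf P_B=\sum_{i\in B}\mathsf C_i$ and $\mathsf P=\mathsf P_{\{1,\dots,k\}}$.

Give the subjects hazards $\lambda_i$, survival functions $S_i$ and fixed censoring times $\mathbf c\in\Gamma^k$. Write $S_B=\prod_{i\in B}S_i$. Let the coefficient of a word in $g(u)$ be the probability that its subjects have all left by time $u$, in that pattern. With $g=g(\infty)$, the part $g_B$ is the pattern law of $B$.

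The function $g(u)$ starts at $1$. Between censoring times,
$$g'(u)=g(u)\sum_{c_i>u}\lambda_i(u)S_i(u)\mathsf F_i .$$
At a censoring time $c$, it is multiplied on the right by $\exp\{\sum_{c_i=c}S_i(c)\mathsf C_i\}$.

Define
$$y(u)=e^{-\mathsf P}g(u)\exp\Big\{\sum_{c_i>u}S_i(u)\mathsf C_i\Big\}.$$
Before any censoring, including censoring at $-\infty$, this equals $1$. Its final value is $y=e^{-\mathsf P}g$. Between censoring times, differentiation gives $y'(u)=y(u)\sum_B\Omega_B(u)$, where $B$ runs over the nonempty subsets of $\{i:c_i>u\}$ and
$$\Omega_B(u)=S_B(u)\sum_{i\in B}\lambda_i(u)Y_{B,i},\qquad Y_{B,i}=\Big(e^{-\mathsf P}\mathsf F_ie^{\mathsf P}-e^{-\mathsf P}\tfrac{d}{dt}e^{\mathsf P+t\mathsf C_i}\big|_{t=0}\Big)_B. \tag{A.9}$$
At a censoring time $c$, the function $y(u)$ is multiplied on the right by
$$1+\sum_{A,A'}S_{A\cup A'}(c)J_{A,A'},\qquad J_{A,A'}=\big(e^{-\mathsf P_{A\cup A'}}e^{\mathsf P_A}e^{\mathsf P_{A'}}\big)_{A\cup A'}. \tag{A.10}$$
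The sum is over nonempty $A\subset\{i:c_i=c\}$ and nonempty $A'\subset\{i:c_i>c\}$. The elements $Y_{B,i}$ and $J_{A,A'}$ do not depend on the hazards.

**Step 2. Elements that signed censoring can produce.** Now let $\lambda_i(u)=\lambda(u+x_i)$. Partition $[0,M)$ into unit intervals, and keep each $x_i$ in one of them, with centre $\bar x_i$. "Holomorphic" will refer to the polydisc $|x_i-\bar x_i|\le1$. Bounds on coefficients and measures hold on this polydisc. Approximations of pattern laws are asserted for real $x_i$.

Put
$$\Delta_B(u)=\prod_{i\in B}(1+e^{u+x_i}),\qquad \sigma_B(u)=\sum_{i\in B}(u+\bar x_i)_+ .$$
Then $|\Delta_B(u)|\asymp e^{\sigma_B(u)}$. Since $\Delta_B\lambda_i$ is a polynomial in $e^u$ without constant term, we can define $E_{B,a}$ by
$$\sum_{i\in B}\lambda_i(u)Y_{B,i}=\sum_{a=1}^{|B|}\frac{e^{au}}{\Delta_B(u)}E_{B,a}. \tag{A.11}$$

We call the $E_{B,a}$ and the $J_{A,A'}$ *factors*, and attach to them the functions
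$$\varphi(u)=au-(1+\vartheta)\sigma_B(u)\quad\text{and}\quad\varphi(u)=-\vartheta\sigma_{A\cup A'}(u),$$
respectively. For a factor with index set $B$, all slopes of $\varphi$ lie in
$$\big[\,1-(1+\vartheta)|B|,\ |B|\,\big]. \tag{A.12}$$

A *monomial* $\mathsf w$ is an ordered product of factors whose index sets partition $\{1,\dots,k\}$. If it has $p$ factors, put
$$\Phi(\mathbf u)=\sum_{i=1}^p\varphi_i(u_i),\qquad \Phi^*=\max_{u_1\le\dots\le u_p}\Phi(\mathbf u).$$
The maximum is attained in $[-M,0]^p$, because each $\varphi_i$ is nondecreasing below $-M$ and decreasing above $0$.

Call a signed measure on $\Gamma^B$ *balanced* if it is a linear combination of products of measures $[c']-[c]$ with finite $c,c'$. Let $g[\nu]$ be the integral of the pattern law of $B$ against $\nu$. We claim that every monomial has a balanced measure $\nu_{\mathsf w}$, holomorphic in $\mathbf x$, with
$$\|\nu_{\mathsf w}\|\lesssim h^{-K}e^{-\Phi^*},\qquad \|g[\nu_{\mathsf w}]-\mathsf w\|\lesssim n^{-3}e^{-\Phi^*}. \tag{A.13}$$

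By multilinearity, $g[\otimes_i\nu_i]$ follows the recursion of Step 1, with $I(c_i>u)$ and $I(c_i=c)$ replaced by $\nu_i(u,\infty]$ and $\nu_i\{c\}$. A subject with measure $[c']-[c]$ contributes only between $c$ and $c'$. Hence $g[\nu\otimes\nu']=g[\nu]g[\nu']$ for balanced measures on disjoint groups, provided that all times of $\nu$ precede those of $\nu'$.

Fix an integer $t$ and consider two constructions with a small parameter $t'>0$.

- Give every member of $B$ the measure $[t+t']-[t]$. The resulting element has derivative $\Omega_B(t)$ at $t'=0$.
- Give the members of $A$ the measure $[t+t']-[t]$, and those of $A'$ the measure $[t+2t']-[t]$. The resulting element tends to $S_{A\cup A'}(t)J_{A,A'}$ as $t'\downarrow0$.

Both elements are smooth in $t'\in[0,1]$, with each derivative bounded uniformly in $t$ and real $\mathbf x$. Interpolate them at $t'=h,2h,\dots,(N+1)h$, for a fixed $N\ge3/\eta'$. This recovers the derivative or limit with error $O(n^{-3})$, using a balanced measure of mass $O(1/h)$ supported in $[t,t+1)$.

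Next apply (A.11) at $u=t,\dots,t+|B|-1$ and invert a fixed Vandermonde matrix. This expresses $E_{B,a}$ as a combination of the $\Omega_B(t+i)$ with holomorphic coefficients of size $O(e^{-\varphi(t)})$. Dividing by $S_{A\cup A'}(t)$ treats $J_{A,A'}$ in the same way. Thus every factor has norm $O(e^{-\varphi(t)})$ and is produced within $[t,t+K)$, with mass $O(h^{-1}e^{-\varphi(t)})$ and error $O(n^{-3}e^{-\varphi(t)})$.

Take a maximizer $\mathbf u^*\in[-M,0]^p$ of $\Phi$, and use $t=\lceil u_i^*\rceil+iK$ for the $i$th factor. These windows are disjoint and ordered, and the $\varphi_i$ are Lipschitz. Multiplying the factors proves (A.13).

**Step 3. The inequality that determines $m_k$.** Fix a monomial and an ordered vector $\mathbf u$. Consider a factor $E_{B,a}$, with time coordinate $u$. Put
$$q(t)=at-\sigma_B(t),\qquad \mathcal E(t)=q(t)-q(u)-|t-u|.$$
We claim that
$$\mathcal E(t)\le(|B|-1)|t-u|,\qquad \mathcal E(t)\le m_k|t-u|+\Phi^*-\Phi(\mathbf u). \tag{A.14}$$
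The derivative $\sigma'=\sigma_B'$ is nondecreasing and takes values in $\{0,\dots,|B|\}$. The first inequality follows at once.

For the second, suppose that $t>u$. Move this factor forward from $u$, pushing later factors along when it meets them. By (A.12), the pushed factors lower $\Phi$ at a rate of at most
$$\Sigma=\{(1+\vartheta)(k-|B|)-1\}_+ .$$
We may stop anywhere in $[u,t]$. Since $\sigma'$ is nondecreasing,
$$\Phi^*-\Phi(\mathbf u)\ge\int_u^t\{a-(1+\vartheta)\sigma'-\Sigma\}_+ .$$
Since $\mathcal E(t)=\int_u^t(a-\sigma'-1)$, it suffices to show that
$$\min\{a-\sigma',\ \vartheta\sigma'+\Sigma\}-1\le m_k.$$
Put $j=|B|-\sigma'$ and $s=k-j$. If either is zero, the left side is negative. Otherwise $a-\sigma'\le j$ and $\vartheta\sigma'+\Sigma\le(1+\vartheta)s-1$, so the left side is at most $m(j,s)\le m_k$.

If $t<u$, move the factor backward and push the earlier factors. They lower $\Phi$ at a rate of at most $k-|B|$. The same argument leaves the integrand
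$$\min\{\sigma'-a,\ k-|B|-\vartheta\sigma'\}-1\le\min\{|B|,k-|B|\}-1\le m_k .$$
The last step uses $m(j,s)\ge\min(j,s)-1$. This proves (A.14).

**Step 4. Imitating a truncated change of the coefficient.** Write $L=L_k$, so that $\xi e^{m_kL}\le n^{-\eta}$. Define
$$\chi(t)=\{(1+e^{t-L})(1+e^{-t-L})\}^{-K},$$
$$\rho(u,x)=\chi(u+x)\{\lambda(u+(1+\xi)x)-\lambda(u+x)\}.$$
Superscripts $0$, $1$ and $L$ will refer to the hazards $\lambda(u+x)$, $\lambda(u+(1+\xi)x)$ and $\lambda(u+x)+\rho(u,x)$.

On the complex rectangle $-2\le\operatorname{Re}z\le M+2$, $|\operatorname{Im}z|\le2$, the function $\rho(u,z)$ is holomorphic. With $t=-\operatorname{Re}z$, it satisfies
$$|\rho(u,z)|\lesssim\xi M\exp\{-|t-u|-K(|t-u|-L)_+\}. \tag{A.15}$$

For distinct $x_i$, partial fractions give
$$\frac{e^{au}}{\Delta_B(u)}=\frac{(-1)^{a-1}}{\vartheta}\sum_{i\in B}\frac{e^{-ax_i}\lambda_i(u)}{\prod_{i'\in B\setminus\{i\}}(1-e^{x_{i'}-x_i})}.$$
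Insert this into (A.11) and compare the coefficients of the linearly independent functions $\lambda_i$. The residue theorem then gives
$$\sum_{i\in B}\rho(u,x_i)Y_{B,i}=\sum_a\rho_{B,a}(u)E_{B,a},$$
$$\rho_{B,a}(u)=\frac{(-1)^{a-1}}{2\pi\mathrm i\,\vartheta}\oint\frac{e^{-az}\rho(u,z)}{\prod_{i\in B}(1-e^{x_i-z})}\,dz.$$
The contour is the boundary of the rectangle. The identity extends by continuity to coincident $x_i$, and $\rho_{B,a}$ is holomorphic on the polydisc.

On the contour, $x_i-z$ stays at distance at least $1$ from $2\pi\mathrm i\mathbb Z$. The denominator therefore has modulus $\gtrsim e^{\sigma_B(t)}$. Since $q$ is $K$-Lipschitz, (A.15) yields
$$|\rho_{B,a}(u)|\lesssim\xi M^2e^{q(u)}\max_{|t-u|\le L}e^{\mathcal E(t)}. \tag{A.16}$$
Integrating (A.15) over $u$ also gives $S_B^L/S_B^0=1+O(\xi M)$.

Expand $y^L_{\{1,\dots,k\}}$ by (A.9) and (A.10). With error $O(e^{-M})$, we may restrict the time integrals to $[-2M,2M]$ and evaluate factors occurring at $-\infty$ at $-2M$. The result is $\sum_{\mathsf w}\omega^L_{\mathsf w}\mathsf w$.

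The coefficient $\omega^L_{\mathsf w}$ is an integral over ordered $\mathbf u$. The measure of integration has mass $\lesssim M^K$ and depends only on $\mathbf c$ and the index structure of $\mathsf w$. In the integrand, a factor $J_{A,A'}$ contributes $S^L_{A\cup A'}(u)$, and a factor $E_{B,a}$ contributes
$$S_B^L(u)\{e^{au}/\Delta_B(u)+\rho_{B,a}(u)\}.$$
The same expansion holds for $y^0$, with $\rho=0$.

Compare the two integrands. The terms containing no $\rho_{B,a}$ differ by $O(\xi Me^{\Phi^*})$. In a term containing $i\ge1$ of the functions $\rho_{B,a}$, apply the second bound of (A.14) to one with largest $|B|$. The others have $|B|\le k/2$, hence $|B|-1\le m_k$, and we apply the first bound to them. By (A.16), the term is $\lesssim(\xi M^2e^{m_kL})^ie^{\Phi^*}$. Therefore
$$|\omega^L_{\mathsf w}-\omega^0_{\mathsf w}|\lesssim M^{O(1)}n^{-\eta}e^{\Phi^*}.$$

By (A.13), the measure $\nu_{\mathbf c}=\sum_{\mathsf w}(\omega^L_{\mathsf w}-\omega^0_{\mathsf w})\nu_{\mathsf w}$ is balanced and holomorphic, and
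$$\|\nu_{\mathbf c}\|\lesssim(M/h)^{O(1)}n^{-\eta},\qquad \big\|g^0[\nu_{\mathbf c}]-(y^{L_k}-y^0)_{\{1,\dots,k\}}\big\|\lesssim M^{O(1)}n^{-3}. \tag{A.17}$$

**Step 5. The priors.** Let $p_0=1/(M|\Gamma|)$. Let $H_*$ give mass $p_0$ to each point of $\Gamma\setminus\{\infty\}$ and the rest to $\infty$. For $x$ in the unit interval with centre $\bar x$, put
$$H_\theta(\cdot\mid x)=[-\infty]+\sum_{c\ne-\infty}\ \sum_{a=0}^M\theta_{\bar x,c,a}(x-\bar x)^a\big([c]-[-\infty]\big).$$
Let $\Pi_1$ be uniform on the cube of half-width $p_0/\{2(M+1)|\Gamma|\}$ centred at the vector $\theta$ that gives $H_*$.

For real $x$, each $H_\theta$ in this cube is a probability law satisfying (i), with mass at least $p_0/2$ at $-\infty$. For complex $x$ with $|x-\bar x|\le1$, its total variation is at most $2$.

For $k\le K$, define
$$\nu_k(\mathbf x)=\int\sum_{\mathbf c}\Big\{\prod_{i=1}^kH_\theta(\{c_i\}\mid x_i)\Big\}\nu_{\mathbf c}(\mathbf x)\,d\Pi_1(\theta),$$
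and average it over relabellings of the subjects. By Cauchy's estimate, its Taylor coefficients on each polydisc are $\lesssim(M/h)^{O(1)}n^{-\eta}$. Truncate at degree $M$ in each variable. Since $|x_i-\bar x_i|\le1/2$ for the real covariates, this changes $\nu_k$ by $O(2^{-M})$.

The truncated $\nu_k$ has zero marginals. It is therefore a symmetric tensor of order $k$ in the functions $(x-\bar x)^a([c]-[-\infty])$, each restricted to its unit interval. Define a linear functional $\mathcal L$ on polynomials in $\theta$ of degree at most $K$ as follows. Put $\mathcal L(1)=0$, and let its value on a product of $k$ coordinates be the corresponding entry of this tensor.

Let $\{P_\ell\}$ be the product Legendre polynomials of degree at most $K$, orthonormal under $\Pi_1$. Set
$$\frac{d\Pi_0}{d\Pi_1}=1+\sum_\ell\mathcal L(P_\ell)P_\ell .$$
There are $(M/h)^{O(1)}$ such polynomials. They are bounded on the cube, and their coefficients are $(M/h)^{O(1)}$. The sum is thus $\lesssim(M/h)^{O(1)}n^{-\eta}$, which tends to zero if $\eta'$ is small. Hence $\Pi_0$ is a probability measure on the same cube.

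Integration against $\Pi_0-\Pi_1$ agrees with $\mathcal L$ up to degree $K$. Expanding the product gives
$$\int\bigotimes_{i=1}^kH_\theta(\cdot\mid x_i)\,d(\Pi_0-\Pi_1)=\sum_{A\ne\emptyset}[-\infty]^{\otimes A^c}\otimes\nu_{|A|}(\mathbf x_A). \tag{A.18}$$

**Step 6. The distance.** Let a bar denote averaging over $\theta\sim\Pi_1$ and the resulting censoring times. Let $\mathcal G_0,\mathcal G_1$ be the two pattern laws. Since $g=e^{\mathsf P}y$, (A.17) and (A.18) give
$$\mathcal G_1=\sum_A(e^{\mathsf P})_{A^c}\,\bar y^{\,1}_A,\qquad \mathcal G_0=\sum_A(e^{\mathsf P})_{A^c}\,\bar y_A^{\,L_{|A|}}+O(n^{-5/2}).$$
The terms with $A=\emptyset$ agree, since $y_\emptyset=1$.

Substitute $y=e^{-\mathsf P}g$. Apart from the error $O(n^{-5/2})$, the difference $\mathcal G_0-\mathcal G_1$ is a bounded linear combination of terms
$$\mathsf c\,(\bar g_B^{\,L_i}-\bar g_B^{\,1}),\qquad i\le k,$$
where $\mathsf c$ is a word of censoring letters with index set $B^c$. The subjects of $B^c$ may all be censored at $-\infty$ and placed first in the order $\mathsf c$. Hence, coefficient by coefficient,
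$$\mathcal G_1\ge\frac{(p_0/2)^k}{k!}\,\mathsf c\,\bar g_B^{\,1}. \tag{A.19}$$

It remains to compare the hazards $\lambda^L$ and $\lambda^1$. With $t=u+x$,
$$|\lambda^L-\lambda^1|\lesssim\xi Me^{-|t|}\min(1,e^{|t|-L}).$$
The likelihood ratio of the two failure time laws thus differs from $1$ by
$$\lesssim\xi M\{\min(1,e^{|t|-L})+(L+1)e^{-L}\}.$$
The failure density is $\lesssim e^{-|t|}$, so their chi-square divergence is $\lesssim\xi^2M^2e^{-L}$. By tensorization and data processing, the same bound holds for $\bar g_B^{\,L}$ relative to $\bar g_B^{\,1}$.

Since $m_k$ is nondecreasing, $L_i\ge L_k$ for $i\le k$. By (A.19), we can write $\mathcal G_0-\mathcal G_1=f+f'$, where, summing over patterns,
$$\sum\frac{f^2}{\mathcal G_1}\lesssim p_0^{-K}M^2\xi^2e^{-L_k},\qquad \sum|f'|\lesssim n^{-5/2}.$$
For each pattern, $(\sqrt{\mathcal G_0}-\sqrt{\mathcal G_1})^2\le4f^2/\mathcal G_1+2|f'|$. Taking $\eta'$ small proves (ii). ∎

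### Proof of Theorem 3.1

The upper bound follows from Lemma 3.1, and is trivial when $\gamma_r(\alpha)=0$. For $\alpha\le0$, use fixed pairs $(j,s)$ with arbitrarily large $m(j,s)$.

For the lower bound, reveal $X$. Take $l(t)=\beta\log t$ and no censoring. Then $\log T+X=e/\beta$ is a scale family with finite Fisher information. The two-point bound gives $R_n\gtrsim n^{-1/2}$, which settles $\alpha\le0$.

Let $\alpha>0$, $\gamma=\gamma_r(\alpha)$, $K>1/\alpha$ and $\eta>0$. After rescaling $X$ by a constant, we may suppose that $1$ is interior to $\mathcal B$. We compare $\beta_0=1$ with $\beta_1=1+\xi$, in the notation of Lemma 3.3.

Put $M'=\lceil\log^2n\rceil$ and $t_z=z(M+M')$ for $z\in\mathbb Z$. Call $[t_z,t_z+M)$ a *segment*. Under hypothesis $\iota$, draw a law $H_z$ from $\Pi_\iota$ independently for each segment, and define the censoring as follows.

- A subject with $X=t_z+x$, $0\le x<M$, has $l(C)=-\beta_\iota t_z+c$, where $c\sim H_z(\cdot\mid x)$. The value $c=-\infty$ is replaced by $-M-M'/3$.
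- Subjects outside the segments are censored at one time, common to both hypotheses. This time is so early that it precedes all other failure and censoring times with probability $1-o(1)$.
- Every finite atom is then spread uniformly over a very short interval. As its length tends to zero, the pattern laws converge to those with random ordering of ties.

The density of $X$ is $O(1/Q)$, the variables $X/Q$ are tight, and $M'/M\to0$. Hence $X$ lies outside the segments with probability $o(1)$. By Lemma 3.3(i), every realization of the censoring law has $P(\delta=0)=o(1)$, uniformly. Thus D4 holds.

With probability $1-o(1)$, all $|e_i|\le M'/4$. On this event, subjects of different segments leave in a deterministic order. Given the covariates, the ranks and censoring indicators then reduce to the independent patterns of the segments, together with an uninformative ordering of the subjects outside them.

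The expected number of segments with at least $k$ subjects is
$$\lesssim n(nM/Q)^{k-1}=n^{o(1)}N_k .$$
With probability $1-o(1)$, no segment has more than $K$ subjects. Squared Hellinger distances are subadditive over independent components. By Lemma 3.3, their expected sum over the segments with at most $K$ subjects is bounded by
$$n^{-1}+\sum_{k\le K}n^{\eta+o(1)}N_k\,\xi^2e^{-L_k}.$$

We have $N_kn^{-2\gamma}e^{-L_k}\le1$. This is immediate if $L_k=\log n$, and otherwise it follows from (3.1). The sum is therefore at most $n^{-1}+n^{-\eta+o(1)}$. Thus the joint laws of the covariates, censoring indicators and ranks under the two mixtures have total variation distance $o(1)$.

Given any estimator, apply Lemma 3.2 with $Y=(X_i,W_i,Z_i,\delta_i)_{i\le n}$ to the test $I\{\widehat\beta>1+\xi/2\}$. For some $l$, its two error probabilities sum to at least $1-o(1)$. Hence
$$R_n\gtrsim\xi=n^{-\gamma-\eta}.$$
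Since $\eta>0$ is arbitrary, the theorem follows. ∎

### Proof of Proposition 3.1

For the upper bound, use matched pairs with $L=0$, no sentinels and no pilot. Take $\Psi(b)=I_1e^{bz_2}-I_2e^{bz_1}$ and minimize over all of $\mathcal B$. Its conditional mean is
$$Ee^{bv}\,\big(e^{\beta x_1+bx_2}-e^{\beta x_2+bx_1}\big)\int e^u\pi_1(u)\,du .$$
This vanishes at $b=\beta$ and has the sign of $(b-\beta)(x_2-x_1)$. Its absolute value is $\preceq|b-\beta|$, and it is at least $e^{-O(D)}|b-\beta|$ on the event used in Step 5 of the proof of Lemma 3.1. That step gives $|E\bar U_{\mathbf d^*}(b)|\ge n^{-o(1)}|b-\beta|$. By (A.3), the risk is at most $n^{o(1)}N_2^{-1/2}$.

For the lower bound, the scale family again gives $R_n\gtrsim n^{-1/2}$. Next reveal $X$ and use no censoring. At each failure, subject $i$ of the risk set is selected with probability $p_i\propto e^{\beta X_i}$. Given the covariates, the Fisher information of the ranks is
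$$E\sum_{\text{failures}}\ \sum_{i<i'}p_ip_{i'}(X_i-X_{i'})^2\le\sum_{i<i'}(X_i-X_{i'})^2e^{-\beta|X_i-X_{i'}|}.$$
Indeed, while both members of a pair are at risk, the smaller probability is at most $e^{-\beta|X_i-X_{i'}|}$. The expected sum of the other probability over all failures is at most one.

The right side has mean $O(n^2/Q)$, uniformly in $\beta\in\mathcal B$. For $0<\alpha<1$, two coefficients a small multiple of $\sqrt Q/n$ apart therefore give rank laws at total variation distance at most $1/2$. Lemma 3.2 yields $R_n\gtrsim n^{-(1-\alpha)/2}$. ∎
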